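# Fixed Sample Sizes Are Rarely Minimax for Quantiles in Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For estimating a quantile of a finite population under a loss that depends on ranks, simple random sampling with a suitable order statistic is known to be minimax among invariant strategies of fixed sample size $n$. We ask for which $n$ it remains minimax when only the expected sample size is prescribed, and call such sizes efficient.

We find the minimax risk over all sequential strategies that report an observed value, and show that efficient sizes are rare. For a loss that behaves like the $r$-th power of the rank error, a sampling fraction above $r/2$ is beaten in large populations by a lottery between a smaller sample and a census. Below this threshold the obstruction is arithmetic. Averaged over quantiles, the proportion of efficient sizes decays like $n^{-1/4}$. We obtain the exact constant, and a limit law described by the Voronoi cell of a random lattice. For the median we list all efficient sizes under square and absolute error.

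**Keywords:** Expected sample size, minimax strategies, sequential sampling, order statistics, convex minorant, random lattices

## 1. Introduction

This paper concerns the choice of sample size in quantile estimation for finite populations. Malinovsky and Rinott (2011) measure the error of an estimate by the number of population units between it and the target. They prove that simple random sampling, followed by a certain order statistic $Y_{j^*}$, is minimax among strategies with an invariant estimator and a design of fixed size $n$.

When cost is proportional to the number of observations, it is equally natural to prescribe the *expected* sample size. A lottery between sample sizes is useless if the risk is convex in $n$, like the familiar factor $1/n-1/N$ in the variance of a mean. For quantiles, however, $j^*$ is obtained by rounding, and the rounding error oscillates with $n$. We therefore ask: for which $n$ is the fixed-size strategy minimax among strategies of expected size $n$?

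The answer is that few sizes have this property. Consider the $k$-th of $N$ ordered values, put $q=k/N$ and $f=n/N$, and let the loss behave like the $r$-th power of the rank error. In large populations no size with $r/2<f<1$ qualifies. For $f<\min(1,r/2)$, the local proportion of pairs $(n,k)$ that qualify is asymptotic to

$$
\kappa\left(\frac{q(1-q)}{n}\cdot\frac{r+2-4f}{4(1-f)}\right)^{1/4},\qquad \kappa=\frac{48}{5\pi^2}\,B\!\left(\tfrac34,\tfrac34\right)=1.648\ldots, \tag{1}
$$

where $B$ is the beta function. For square error this is $\kappa\,(q(1-q)/n)^{1/4}$. Whenever $n$ fails to qualify, a lottery between two other sizes has the same expected cost and a smaller risk for every population.

We mention some related work. That a random sample size can help in testing and interval estimation is an old observation; see Cohen (1958), who credits Kruskal, Raiffa, and Hodges and Lehmann. For means of finite populations, minimax results with a fixed or bounded sample size appear in Joshi (1979) and Bickel and Lehmann (1981). Aronow and Lopatto (2026) treat unbiased estimation of a total of bounded values under an expected size constraint. A parity effect for medians, under a different loss, appears in Hodges and Lehmann (1967), and oscillation in $n$ is a theme of Brown et al. (2001) on binomial intervals.

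Our counting problem resembles that of counting the vertices of the convex hull of the integer points in a ball; see Bárány and Larman (1998). The passage from fractional parts to random lattices follows the approach of Marklof (2000) and Elkies and McMullen (2004). We know of no earlier study of the efficient sample sizes for quantiles.

Section 2 contains the definitions. In Section 3 we reduce the problem to a convex minorant and solve it exactly for the median. In Section 4 we determine how much is gained by randomizing the sample size. The main result, Theorem 5.1, gives the precise form of (1) and is proved in Section 5.

## 2. Definitions and notations

A **population** is a vector $x=(x_1,\dots,x_N)$ of distinct reals, and $\Upsilon$ is the set of all populations. Let $F_x(a)$ be the proportion of coordinates not exceeding $a$. For an estimate $a$ of the $k$-th smallest coordinate, the **loss** is

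$$
L(a,x)=G\big(|F_x(a)-k/N|\big),
$$

where $G$ is nondecreasing on $[0,1]$, $G(0)=0$, and $G(u)>0$ for $u>0$.

A **sequential strategy** observes distinct units one at a time, at least one in all. At each stage it either draws a new unit or stops and reports one of the observed values. Its moves may be randomized, and may depend in any way on the labels and values seen so far. Let $\tau$ be the number of units observed. For $1\le\nu\le N$, let $\mathcal S_\nu$ be the class of sequential strategies with $E_x\tau\le\nu$ for all $x\in\Upsilon$.

An estimator that is invariant under increasing transformations always reports an observed value (Malinovsky and Rinott, 2011, Proposition 4.1). Thus $\mathcal S_n$ contains all strategies compared in their Theorem 5.2. We do not require invariance, but estimates other than observed values are not considered here.

Let $\mathcal P_n$ denote **simple random sampling** of $n$ units without replacement. Write $Y_1<\dots<Y_n$ for the ordered sample and $R_{j:n}$ for the population rank of $Y_j$. Then

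$$
P(R_{j:n}=m)=\binom{m-1}{j-1}\binom{N-m}{n-j}\Big/\binom Nn . \tag{2}
$$

The risk of $(\mathcal P_n,Y_j)$ does not depend on $x$. We set

$$
\rho(n,j)=EG\big(|R_{j:n}-k|/N\big),\qquad \rho(n)=\min_{1\le j\le n}\rho(n,j)=\rho(n,j^*).
$$

Deleting a random unit from the sample gives the classical triangle rule

$$
\rho(n-1,j)=\frac{n-j}{n}\rho(n,j)+\frac jn\rho(n,j+1), \tag{3}
$$

so $\rho(n)$ is nonincreasing. Let $\check\rho$ be its **greatest convex minorant** on $[1,N]$. Since $\rho(N)=0<\rho(n)$ for $n<N$, the function $\check\rho$ is strictly decreasing.

A sample size $n$ is **efficient**, for given $N$, $k$ and $G$, if $(\mathcal P_n,Y_{j^*})$ is minimax in $\mathcal S_n$.

## 3. Minimax strategies with a given expected sample size

### 3.1. Reduction to two sample sizes

The first result says that nothing is gained by looking at the data while sampling.

**Theorem 3.1.** *For $1\le\nu\le N$,*

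$$
\inf_{\mathcal S_\nu}\ \sup_{x\in\Upsilon}E_xL=\check\rho(\nu).
$$

*The infimum is attained by choosing at random between at most two sizes $n$ and then using $(\mathcal P_n,Y_{j^*})$. In particular, $n$ is efficient if and only if $\rho(n)=\check\rho(n)$.*

Proofs are collected at the end of each section. The optimal strategy has constant risk, so an inefficient size is beaten at every $x$.

**Example 3.1.** Let $G(u)=u^2$, $p=(k+\frac12)/(N+2)$ and $\theta=(n+2)p-j$. The first two moments of (2) give

$$
N^2\rho(n,j)=(N+1)(N+2)\left[\frac{p(1-p)}{n+1}-\frac{\theta(1-\theta)}{(n+1)(n+2)}-p^2\right]+k^2. \tag{4}
$$

Except for extreme quantiles, the best $\theta$ is the fractional part of $(n+2)p$. The risk is therefore a convex function of $n$ minus an oscillating one.

For $N=100$ and $k=79$, the values of $N^2\rho(n)$ at $n=10,12,13$ are $125.9$, $114.4$ and $98.8$. Taking $10$ units with probability $1/3$ and $13$ otherwise has expected size $12$ and gives $107.8$. Hence $12$ is not efficient.

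### 3.2. The median

**Theorem 3.2.** *Let $N\ge3$ be odd and $k=(N+1)/2$.*

*(a) For every $G$, no even size is efficient.*

*(b) For $G(u)=u^2$, every odd size is efficient.*

*(c) For $G(u)=u$, the efficient sizes are $N$ and the odd numbers $n\le(N+1)/2$.*

### 3.3. Proofs

*Proof of Theorem 3.1.* Each point of the graph of $\check\rho$ is a convex combination of two points $(n,\rho(n))$, so $\check\rho(\nu)$ is attained as stated. For the lower bound choose $c\ge0$ with $\min_n\{\rho(n)+cn\}=\check\rho(\nu)+c\nu$. It suffices to show that every sequential strategy satisfies

$$
\sup_xE_x(L+c\tau)\ge\min_n\{\rho(n)+cn\}. \tag{5}
$$

Call a strategy *ordinal* if its moves depend on the observed values only through their relative order. Here a move is either drawing a given label or reporting $Y_j$ for a given $j$. Consider such a strategy, and assign any $N$ fixed values to the labels uniformly at random. Condition on the strategy's auxiliary randomization, and after it stops, draw the remaining units in the order of their labels.

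Each new unit is equally likely to carry any unseen value. The successive population ranks $\xi_1,\dots,\xi_N$ therefore form a uniform permutation. The event that the strategy stops at $n$ and reports $Y_j$ is determined by the relative order of $\xi_1,\dots,\xi_n$, which is independent of the set $\{\xi_1,\dots,\xi_n\}$. Given this event, $L+c\tau$ has mean $\rho(n,j)+cn$. This proves (5) for ordinal strategies, with any prescribed set of population values.

For a general strategy we use Ramsey's theorem, as in Moran et al. (1985); a related argument appears in Malinovsky and Rinott (2011). A history consists of a list of labels, the relative order of their values, and the set $A$ of these values. Fix $\varepsilon>0$. Color each $A\subset\mathbb N$ with $|A|\le N$ by the probabilities of all moves at all histories with value set $A$, rounded to multiples of $\varepsilon$. There are finitely many colors, so on the subsets of some infinite $\Gamma\subset\mathbb N$ the color depends only on $|A|$.

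Define an ordinal strategy that, after $i$ draws, moves as the given one would if the values seen were the $i$ smallest elements of $\Gamma$, in the same relative order. For populations with values in $\Gamma$, the move probabilities of the two strategies differ by at most $\varepsilon$. Their values of $E_x(L+c\tau)$ then differ by at most $C\varepsilon$, where $C$ depends only on $N$, $G$ and $c$. Let $\varepsilon\to0$. $\square$

*Proof of Theorem 3.2.* (a) Put $\Delta_m=G(|m+1-k|/N)-G(|m-k|/N)$. Then $\Delta_{N-m}=-\Delta_m$, and $\Delta_m\ge0$ for $m>N/2$. Summing $\Delta_mP(R_{j:n}\le m<R_{j+1:n})$ over $m$ gives

$$
\binom Nn\big[\rho(n,j+1)-\rho(n,j)\big]=\sum_{N/2<m<N}\Delta_m\left[\binom mj\binom{N-m}{n-j}-\binom{N-m}j\binom m{n-j}\right].
$$

For $j\ge n/2$ each bracket on the right is nonnegative, since $\binom mj/\binom m{n-j}$ is nondecreasing in $m$. For $j=n/2$ it vanishes. Also $\rho(n,j)=\rho(n,n+1-j)$. Hence the middle order statistics are optimal; for odd $n$ this is Theorem 4.2 of Malinovsky and Rinott (2011). For even $n$, (3) yields $\rho(n)=\rho(n-1)\ge\check\rho(n-1)>\check\rho(n)$.

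(b) For odd $n$ we have $p=\theta=1/2$, and the bracket in (4) is $1/(4(n+2))-1/4$. This is convex in $n$, and by (a) the even sizes do not affect $\check\rho$.

(c) Put $A_j=N\rho(2j-1)$ for $1\le j\le k$, and $Q(m)=\binom{m-1}j\binom{N+1-m}j$. Then

$$
Q(m)-Q(m+1)=\frac{2(m-k)}j\binom{m-1}{j-1}\binom{N-m}{j-1}.
$$

Summing over $m\ge k$ and using the symmetry of (2), we get

$$
A_j=j\binom{k-1}j\binom kj\Big/\binom{2k-1}{2j-1}.
$$

For $j<k$ let $B_j=A_j/(k-j)$ and $C_j=A_j-A_{j+1}$. Direct calculation gives $C_j=kA_j/[(j+1)(2k-2j-1)]$ and, for $j\le k-2$,

$$
\frac{B_{j+1}}{B_j}=\frac{(k-j)(2j+1)}{(j+1)(2k-2j-1)},\qquad
\frac{C_{j+1}}{C_j}=\frac{(k-j-1)(2j+1)}{(j+2)(2k-2j-3)}.
$$

The first ratio is at most one exactly when $2j+1\le k$, and the second exactly when $4j+5\le3k$.

Let $\ell$ be the largest integer with $2\ell-1\le k$. Then $C_1\ge\dots\ge C_{\ell-1}\ge B_\ell$, where the last inequality follows from $B_{\ell-1}\ge B_\ell$. So the polygon through the points $(j,A_j)$, $j=1,\dots,\ell,k$, is convex. For $\ell<j<k$ we have $B_j>B_\ell$, which puts $(j,A_j)$ strictly above this polygon. $\square$

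## 4. The gain from a random sample size

### 4.1. Large and small sampling fractions

From now on we assume that for some $r>0$,

$$
G(u)/u^r\to1\qquad(u\downarrow0).
$$

Multiplying $G$ by a positive constant does not affect efficiency. The assumption implies that $G(u)/u^r$ is bounded away from $0$ and $\infty$ on $(0,1]$.

**Theorem 4.1.** *Let $r<2$ and $N\to\infty$, with $k/N\to q\in(0,1)$ and $n/N\to f\in(r/2,1)$. Then*

$$
\frac{\check\rho(n)}{\rho(n)}\to\left(\frac f{r/2}\right)^{r/2}\left(\frac{1-f}{1-r/2}\right)^{1-r/2}<1.
$$

*The limit is attained by randomizing between the sizes $\lfloor rN/2\rfloor$ and $N$.*

For absolute error the limit is $2\sqrt{f(1-f)}$, a reduction of 40% at $f=0.9$. This effect comes from the finite population correction and has nothing to do with rounding.

To treat the smaller fractions, including those tending to zero, we introduce a scale $M=M_N\le N$ for the sample size. We assume

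$$
M\to\infty,\qquad M/N\to\beta\in[0,1],
$$

and put $v_*=\min(1,r/2)/\beta$, with $1/0=\infty$. Throughout, $I$ is a fixed compact interval of positive length in $(0,v_*)$, and we study the sizes $n\in MI$.

In the spirit of the deficiency of Hodges and Lehmann (1970), define the **saving** $s(n)\ge0$ by $\check\rho(n-s(n))=\rho(n)$. It is the reduction in expected sample size that is possible without increasing the risk.

**Theorem 4.2.** *Let $k/N\to q\in(0,1)$ with $q$ irrational, and let $n$ be uniform on the integers in $MI$. Then $s(n)$ converges in distribution to $U^2/(q(1-q))$, where $U$ is uniform on $[0,1/2]$.*

**Remark 4.1.** In this range the gain is of second order, and its limit law depends on neither the loss nor the sampling fraction. That law has mean $1/(12q(1-q))$. This is a third of an observation near the median and about eight observations near the first percentile.

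### 4.2. Efficient sizes as nearest lattice points

Here we fix a sequence with $q_N=k/N\to q\in(0,1)$; everything applies equally along subsequences. Put $\sigma^2=q(1-q)$ and

$$
z(n,j)=\left(\frac nM,\ \frac{j-q_Nn}{\sqrt M}\right),\qquad \mathbb L_N=\{z(n,j):n,j\in\mathbb Z\}.
$$

With $Z$ standard normal, define for $0<v<1/\beta$ and $\eta\in\mathbb R$

$$
\Phi(v,\eta)=E\left|\eta/v+\sigma\sqrt{1/v-\beta}\,Z\right|^r,\qquad \phi(v)=\Phi(v,0).
$$

Note that $\Phi(v,\eta)>\phi(v)$ for $\eta\ne0$. An ordinary normal approximation is too crude to decide convexity at neighboring sample sizes, so we need the following stronger form.

**Lemma 4.1.** *(a) For each compact rectangle $K\subset(0,1/\beta)\times\mathbb R$ there are smooth functions $\Phi_N$, converging to $\Phi$ in $C^2(K)$, such that uniformly for $z(n,j)\in K$,*

$$
M^{r/2}\rho(n,j)=\Phi_N(z(n,j))+O(M^{-2}).
$$

*(b) If $n/M\to v\in(0,1/\beta)$, then $M^{r/2}\rho(n)\to\phi(v)$ and $z(n,j^*)\to(v,0)$.*

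By symmetry, $\Phi_\eta=\Phi_{v\eta}=0$ at $\eta=0$. Using $E|Z|^r(Z^2-1)=rE|Z|^r$, we find

$$
b(v):=\Phi_{\eta\eta}(v,0)=\frac{r\phi(v)}{\sigma^2v(1-\beta v)},\qquad
\phi'(v)=-\frac{\sigma^2}2b(v),\qquad \phi''(v)=\alpha(v,q)\,b(v), \tag{6}
$$

where

$$
\alpha(v,q)=\frac{q(1-q)(r+2-4\beta v)}{4v(1-\beta v)}. \tag{7}
$$

Thus $\phi$ is strictly convex on $(0,v_*)$. If $\beta>0$, set $\phi(1/\beta)=0$. If also $r<2$, then $\phi(v)/(1-\beta v)$ is minimized at $v_*$. In that case the tangent at $v_*$ passes through $(1/\beta,0)$ and lies below $\phi$. In all cases,

$$
\text{the tangent to }\phi\text{ at any }v<v_*\text{ lies strictly below }\phi\text{ at every other point.} \tag{8}
$$

Choose a compact interval $I'\subset(0,v_*)$ containing $I$ in its interior. Apply Lemma 4.1 with $K$ a neighborhood of $I'\times\{0\}$. By (6) and the implicit function theorem, for large $N$ the equation $\partial_\eta\Phi_N(v,\eta)=0$ has a unique solution $\eta_N(v)$ near zero. Both $\eta_N$ and $\eta_N'$ tend to zero uniformly on $I'$. Put

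$$
\gamma_N(v)=(v,\eta_N(v)),\qquad \phi_N(v)=\Phi_N(\gamma_N(v)).
$$

Since $\phi_N'=(\partial_v\Phi_N)\circ\gamma_N$, we have $\phi_N\to\phi$ in $C^2(I')$.

The excess of the risk over the tangent to $\phi_N$ at $v$ is

$$
D_v(n,j)=M^{r/2}\rho(n,j)-\phi_N(v)-\phi_N'(v)(n/M-v).
$$

Let $\|w\|_v^2=\alpha(v,q)w_1^2+w_2^2$. Whenever $z(n,j)-\gamma_N(v)\to0$, Taylor's formula and (6) give, uniformly in $v\in I'$,

$$
D_v(n,j)=\tfrac12b(v)(1+o(1))\,\|z(n,j)-\gamma_N(v)\|_v^2+O(M^{-2}). \tag{9}
$$

Let $\mathcal M_N(v)$ be the set of points $z(n,j)$ that minimize $D_v$ over $1\le j\le n\le N$.

**Lemma 4.2.** *(a) Uniformly in $v\in I'$ and $z\in\mathcal M_N(v)$,*

$$
\|z-\gamma_N(v)\|_v\le(1+o(1))\min_{z'\in\mathbb L_N}\|z'-\gamma_N(v)\|_v+O(M^{-1}). \tag{10}
$$

*(b) If $z(n,j)\in\mathcal M_N(v)$ for some $v\in I'$, then $n$ is efficient. For large $N$, every efficient $n\in MI$ arises in this way.*

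### 4.3. Proofs

*Proof of Lemma 4.1.* (a) Write (2) as

$$
p_m=\frac jm\cdot\frac{m!\,(N-m)!\,n!\,(N-n)!}{N!\,n_1!\,n_2!\,n_3!\,n_4!}, \tag{11}
$$

where $(n_1,\dots,n_4)=(j,\ m-j,\ n-j,\ N-m-n+j)$. Replace the factorials by gamma functions and put $n=Mv$, $j=q_Nn+\eta\sqrt M$. We let $(v,\eta)$ range over a small, fixed, *complex* neighborhood $\Omega$ of $K$.

Write $m/N=q_N+t/\sqrt M$ and restrict attention to integers $m$ with $|t|\le M^{1/10}$. Then $n_i=e_i\pm d$, where

$$
(e_1,\dots,e_4)=\frac1N\big(mn,\ m(N-n),\ (N-m)n,\ (N-m)(N-n)\big)
$$

and $d=\sqrt M(\eta-vt)=O(M^{3/5})$. The real parts of the $e_i$ and $n_i$ exceed a positive multiple of $M$, so Stirling's formula applies uniformly. With $W=m(N-m)n(N-n)/N^3$ we have $\sum1/e_i=1/W$, and hence

$$
\sum_i n_i\log(n_i/e_i)=\frac{d^2}{2W}+O(|d|^3/M^2).
$$

The second factor in (11) is therefore $(2\pi W)^{-1/2}e^{-d^2/2W}(1+O(M^{-1/5}))$.

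Put $V_N=q_N(1-q_N)(1/v-M/N)$. Up to factors $1+O(M^{-2/5})$, we have $W=Mv^2V_N$ and $j/m=Mv/N$. Since $d^2/W=O(M^{1/5})$, it follows that

$$
p_m=\frac{\sqrt M}N\,(2\pi V_N)^{-1/2}\exp\left\{-\frac{(t-\eta/v)^2}{2V_N}\right\}\big(1+O(M^{-1/5})\big). \tag{12}
$$

Define

$$
\Phi_N(v,\eta)=\sum_{m:\,|t|\le M^{1/10}}M^{r/2}G\big(|t|/\sqrt M\big)\,p_m .
$$

This function is holomorphic on $\Omega$ and real on $K$. In the sum, $M^{r/2}G(|t|/\sqrt M)=|t|^r(1+o(1))$ uniformly, and the values of $t$ have spacing $\sqrt M/N\to0$. For small $\Omega$, the real part of $1/V_N$ is bounded away from zero. The exponential in (12) is then at most $Ce^{-ct^2}$ in modulus, for some $c,C>0$. These Riemann sums therefore converge uniformly on $\Omega$ to the holomorphic extension of $\Phi$. By Cauchy's estimates, their derivatives converge uniformly on $K$.

It remains to bound the omitted terms when $n$ and $j$ are integers. The event $R_{j:n}\le m$ says that $X_m\ge j$, where $X_m$ is the number of sampled ranks not exceeding $m$. By Hoeffding (1963), $P(|X_m-mn/N|\ge y)\le2e^{-2y^2/n}$. The omitted values of $m$ thus have total probability $O(e^{-cM^{1/5}})$, which proves (a).

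(b) The variable $(R_{j:n}-k)\sqrt M/N$ has mean $\eta M/n+o(1)$ and bounded variance, uniformly in $j$. Hence $M^{r/2}\rho(n,j)\to\infty$ if $|\eta|\to\infty$. For bounded $\eta$, use (a) and the fact that $\Phi(v,\cdot)$ has its unique minimum at zero. $\square$

*Proof of Lemma 4.2.* (a) We first show that $z-\gamma_N(v)\to0$ uniformly. Take $v_N\to v\in I'$ and $z(n,j)\in\mathcal M_N(v_N)$. Then $(n,j)$ minimizes $M^{r/2}\rho(n,j)+c_Nn/M$, where $c_N=-\phi_N'(v_N)\to c=-\phi'(v)>0$. By Lemma 4.1(b), the upper limit of this minimum is at most $\phi(v)+cv$.

It follows that $n/M$ is bounded, and we may suppose that $n/M\to v'$. We cannot have $v'=0$, because $\rho$ is nonincreasing and $\phi(0+)=\infty$. So the lower limit of the minimum is at least $\phi(v')+cv'$; when $v'=1/\beta$ this uses only $\rho\ge0$. By (8), $v'=v$. Since $j$ is optimal for $n$, Lemma 4.1(b) gives $z(n,j)\to(v,0)$.

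A point $z'$ of $\mathbb L_N$ nearest to $\gamma_N(v)$ lies within $O(M^{-1/2})$ of it, so for large $N$ its indices satisfy $1\le j\le n\le N$. Applying (9) to $z$ and $z'$ gives (10).

(b) By Theorem 3.1, a size is efficient exactly when it minimizes $M^{r/2}\rho(n)+cn/M$ for some $c$. This proves the first assertion.

For the second, note that if $c<c'$, every minimizer for $c$ is at least as large as every minimizer for $c'$. Write $I'=[v_1,v_2]$. By (a), the minimizers for $-\phi_N'(v_1)$ eventually lie to the left of $MI$, and those for $-\phi_N'(v_2)$ lie to its right. The value of $c$ belonging to an efficient $n\in MI$ is therefore between these two numbers. By continuity it equals $-\phi_N'(v)$ for some $v\in I'$. $\square$

By (9) and (10), $\min D_v\ge-O(M^{-2})$. A line that lies below $\rho$ also lies below $\check\rho$. Hence, uniformly for $v\in I'$ and $1\le\nu\le N$,

$$
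M^{r/2}\check\rho(\nu)\ge\phi_N(v)+\phi_N'(v)(\nu/M-v)-O(M^{-2}). \tag{13}
$$

*Proof of Theorem 4.1.* Take $M=N$. The risk of the stated lottery, multiplied by $N^{r/2}$, tends to $\phi(r/2)(1-f)/(1-r/2)$. This is the value at $f$ of the tangent to $\phi$ at $r/2$. Letting $N\to\infty$ and then $v\uparrow r/2$ in (13) gives the matching lower bound. Now divide by $\phi(f)$, which is proportional to $((1-f)/f)^{r/2}$. The limit is less than one by the weighted inequality of arithmetic and geometric means. $\square$

*Proof of Theorem 4.2.* For $n\in MI'$ put $y_n=q_Nn+\sqrt M\eta_N(n/M)$, and let $u_n$ be the distance from $y_n$ to the nearest integer. Lemma 4.1(b) and (9), with $v=n/M$, give uniformly

$$
M^{r/2}\rho(n)=\phi_N(n/M)+\frac{b(n/M)}{2M}\,u_n^2+o(1/M). \tag{14}
$$

Also $y_{n+1}-y_n=q+o(1)$ uniformly. By Weyl's theorem, the sequence $y+iq$, $i=1,2,\dots$, is equidistributed modulo one, uniformly in $y$. Applying this on long blocks of fixed length shows that $u_n$ converges in distribution to $U$.

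It also shows that for each $\varepsilon>0$ there is a $T$ such that, for large $N$, any $T$ consecutive sizes in $MI'$ include one with $u_n<\varepsilon$. Let $v$ lie in a fixed small neighborhood of $I$, and mix two such sizes, one on each side of $Mv$. Since $\phi_N''$ is bounded, (14) gives

$$
M^{r/2}\check\rho(Mv)\le\phi_N(v)+C\varepsilon^2/M+CT^2/M^2+o(1/M).
$$

Together with (13), this shows that $M^{r/2}\check\rho(Mv)=\phi_N(v)+o(1/M)$ uniformly. By (6), for bounded $s$,

$$
M^{r/2}\check\rho(n-s)=\phi_N(n/M)+\frac{b(n/M)}{2M}\,\sigma^2s+o(1/M).
$$

Comparing with (14), and using that $\check\rho$ is decreasing, we obtain $s(n)=u_n^2/\sigma^2+o(1)$ uniformly in $n\in MI$. $\square$

## 5. The number of efficient sample sizes

### 5.1. The limit law

A lattice $\Lambda\subset\mathbb R^2$ is **unimodular** if its fundamental parallelogram has area one. These lattices form the space $SL_2(\mathbb R)/SL_2(\mathbb Z)$. A **random lattice** is one drawn from the invariant probability measure on this space.

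For $\alpha>0$, the **Voronoi cell** of $\Lambda$ in the norm $(\alpha w_1^2+w_2^2)^{1/2}$ is the set of points for which the origin is a nearest lattice point. Let $H(\Lambda,\alpha)$ be its **height**, that is, the length of its projection on the vertical axis. It is continuous in $\alpha$.

Let $\mathcal E_N(k)$ be the number of sizes $n\in MI$ that are efficient for the $k$-th quantile. Recall $\kappa$ from (1) and $\alpha(v,q)$ from (7).

**Theorem 5.1.** *Let $J\subset(0,1)$ be a compact interval of positive length, and let $k$ be uniform on the integers in $NJ$. Then*

$$
M^{-3/4}\mathcal E_N(k)\ \xrightarrow{\ d\ }\ \int_IH\big(\Lambda,\alpha(v,q)\big)\,dv,
$$

*where $q$ is uniform on $J$ and $\Lambda$ is an independent random lattice. Moreover,*

$$
M^{-3/4}\,E\,\mathcal E_N(k)\ \to\ \frac\kappa{|J|}\int_J\int_I\alpha(v,q)^{1/4}\,dv\,dq. \tag{15}
$$

With $n=Mv$ and $f=\beta v$, the local proportion $\kappa(\alpha/M)^{1/4}$ given by (15) is expression (1).

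**Corollary 5.1.** *As $N\to\infty$, the proportion of pairs $(n,k)\in\{1,\dots,N\}^2$ for which $n$ is efficient tends to zero.*

*Proof.* Take $M=N$ and consider the points $(n/N,k/N)$. By (15), a compact rectangle in $(0,\min(1,r/2))\times(0,1)$ contains $O(N^{7/4})$ efficient pairs. If $r<2$, Theorem 4.1 and compactness show that a compact rectangle in $(r/2,1)\times(0,1)$ eventually contains none. Such rectangles cover all but an arbitrarily small part of the unit square. $\square$

**Remark 5.1.** Individual quantiles can behave differently from the average. By Theorem 3.2(b), half of all sizes are efficient for the median of a population of odd size under square error.

The theorem rests on a deterministic count and the evaluation of a mean. Put $h=M^{-3/4}$ and

$$
\Lambda_N(q)=\big\{\big(M^{-1/4}n,\ M^{1/4}(j-qn)\big):n,j\in\mathbb Z\big\}.
$$

This lattice is unimodular, and $\mathbb L_N=h\Lambda_N(q_N)$. The exponent $3/4$ arises because $\gamma_N$ typically crosses of the order of $1/h$ Voronoi cells of $\mathbb L_N$. Let $\lambda(\Lambda)$ denote the Euclidean length of a shortest nonzero vector of $\Lambda$.

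**Proposition 5.1.** *Let $q_N=k/N\to q\in(0,1)$ and write $\Lambda_N=\Lambda_N(q_N)$.*

*(a) The sequence $h\,\mathcal E_N(k)\,\lambda(\Lambda_N)$ is bounded.*

*(b) If $\Lambda_N$ converges to a lattice $\Lambda$ with no nonzero horizontal vector, then*

$$
h\,\mathcal E_N(k)\to\int_IH\big(\Lambda,\alpha(v,q)\big)\,dv.
$$

**Lemma 5.1.** *For a random lattice, $EH(\Lambda,\alpha)=\kappa\,\alpha^{1/4}$.*

### 5.2. Proofs

We use two known equidistribution results.

**(E1)** If a unimodular lattice $\Lambda$ has no nonzero horizontal vector, the horizontal flow on $\mathbb R^2/\Lambda$ is uniquely ergodic, by Weyl's theorem. Consequently the number of points of $\Lambda+\xi$ in $[0,T]\times[-y/2,y/2]$, or in its interior, is $Ty+o(T)$ as $T\to\infty$. This holds uniformly in $\xi\in\mathbb R^2$ and in bounded $y>0$.

**(E2)** Long closed horocycles equidistribute; see Sarnak (1981), and Strömbergsson (2004) for subsegments. In our notation, if $q$ is uniform on any fixed interval, then $\Lambda_N(q)$ converges in distribution to a random lattice as $M\to\infty$.

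*Proof of Proposition 5.1.* Let $\mathcal Z_N=\bigcup_{v\in I'}\mathcal M_N(v)$.

(a) Write $\lambda=\lambda(\Lambda_N)$, so that $M^{-1/4}\le\lambda\le2$. The lengths of a reduced basis of $\Lambda_N$ have product at most $2/\sqrt3$. Hence $\mathbb L_N$ has a fundamental parallelogram of area $h^2$ and diameter at most $3h/\lambda$.

By (10), the parallelograms attached to the points of $\mathcal Z_N$ lie within $O(h/\lambda)$ of the curve $\gamma_N$. This curve has bounded length and $h/\lambda\le1$, so the parallelograms have total area $O(h/\lambda)$. By Lemma 4.2(b), $\mathcal E_N(k)\le|\mathcal Z_N|=O(1/(h\lambda))$.

(b) Now $\lambda$ is bounded away from zero, so $\mathcal Z_N$ lies within $O(h)$ of $\gamma_N$. Two points of $\mathbb L_N$ with the same $n$ differ vertically by at least $M^{-1/2}=hM^{1/4}$. By Lemma 4.2(b), for large $N$ the count $\mathcal E_N(k)$ is therefore exactly the number of points of $\mathcal Z_N$ with first coordinate in $I$.

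Fix $T>0$, and let $e_N(v)$ count the points of $\mathcal Z_N$ with first coordinate in $[v,v+Th)$. Take any $v_N\to v$ in $I$, and magnify the plane by

$$
z\mapsto(z-\gamma_N(v_N))/h.
$$

Along a subsequence, the image of $\mathbb L_N$ converges to a translate $\Lambda+\xi$. Since $\eta_N'\to0$, the image of $\gamma_N(v_N+yh)$ tends to $(y,0)$, uniformly for bounded $y$.

Put $H=H(\Lambda,\alpha(v,q))$. By central symmetry, the Voronoi cell of a point $w\in\Lambda+\xi$ in the norm $\|\cdot\|_v$ has vertical projection $[w_2-H/2,\,w_2+H/2]$.

Suppose that $|w_2|<H/2$. Then $w$ is the unique nearest point of $\Lambda+\xi$ to some $(y,0)$. The error $O(M^{-1})$ in (10) is $o(h)$. So for large $N$, the nonempty set $\mathcal M_N(v_N+yh)$ consists of the lattice point whose image tends to $w$. That point belongs to $\mathcal Z_N$.

Conversely, suppose that the images of points $z_N\in\mathcal M_N(v_N')$ tend to $w$. By (10), $(v_N'-v_N)/h$ is bounded. If $y$ is one of its limit points, (10) shows that $w$ is a nearest point to $(y,0)$. Hence $|w_2|\le H/2$.

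Along the subsequence, $e_N(v_N)$ is thus eventually between the numbers of points of $\Lambda+\xi$ in the open and in the closed rectangle $[0,T]\times[-H/2,H/2]$. Since $v_N$ was arbitrary, (E1) gives

$$
\limsup_{N\to\infty}\ \sup_{v\in I}\big|e_N(v)-T\,H(\Lambda,\alpha(v,q))\big|\le T\varepsilon(T),
$$

where $\varepsilon(T)\to0$ as $T\to\infty$. Cover $I$ by $|I|/(Th)+O(1)$ consecutive intervals of length $Th$ and add the counts. We obtain

$$
\limsup_{N\to\infty}\Big|h\,\mathcal E_N(k)-\int_IH(\Lambda,\alpha(v,q))\,dv\Big|\le|I|\,\varepsilon(T).
$$

Letting $T\to\infty$ proves (b). $\square$

*Proof of Lemma 5.1.* The map $A(w_1,w_2)=(\alpha^{1/4}w_1,\alpha^{-1/4}w_2)$ preserves the law of $\Lambda$, and $H(\Lambda,\alpha)=\alpha^{1/4}H(A\Lambda,1)$. We may therefore take $\alpha=1$. By rotation invariance and Cauchy's formula for the mean width of a convex set, $EH(\Lambda,1)$ is the mean perimeter of the Euclidean Voronoi cell divided by $\pi$.

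Up to rotation, $\Lambda=y^{-1/2}(\mathbb Z+\mathbb Z\zeta)$, where $\zeta=u+iy$ has density $3/(\pi y^2)$ on a fundamental domain of the modular group. The region

$$
\mathcal D=\big\{0<u<1,\ y>\sqrt{u(1-u)}\big\}
$$

consists, up to a null set, of three fundamental domains. We may thus give $\zeta$ the density $1/(\pi y^2)$ on $\mathcal D$.

For $\zeta\in\mathcal D$, the triangle with vertices $0,1,\zeta$ is acute. The Voronoi cell is then a hexagon, with two edges perpendicular to each side of the triangle. Each of these edges is twice as long as the distance from the circumcenter to that side. The circumcenter has height $(y^2-u(1-u))/(2y)$. After scaling by $y^{-1/2}$, the edges belonging to the side $[0,1]$ have length $(y^2-u(1-u))y^{-3/2}$.

The map $\zeta\mapsto1/(1-\zeta)$ preserves $\mathcal D$ and its measure, and permutes the three sides cyclically. All six edges therefore have the same mean length, and the mean perimeter is

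$$
\frac6\pi\int_0^1\!\int_{\sqrt{u(1-u)}}^\infty\frac{y^2-u(1-u)}{y^{7/2}}\,dy\,du
=\frac6\pi\cdot\frac85\int_0^1\big(u(1-u)\big)^{-1/4}du=\pi\kappa.\qquad\square
$$

*Proof of Theorem 5.1.* Let $q$ be uniform on $J$. Applying (E2) to subintervals of $J$ shows that $(q,\Lambda_N(q))$ converges in distribution to $(q,\Lambda)$, with independent components.

We can couple $k$ and $q$ so that $|q-k/N|=O(1/N)$. Then $\Lambda_N(k/N)$ is the image of $\Lambda_N(q)$ under the shear

$$
(w_1,w_2)\mapsto\big(w_1,\ w_2+\sqrt M(q-k/N)w_1\big),
$$

which tends to the identity. Hence $(k/N,\Lambda_N(k/N))$ has the same limit law. Almost surely $\Lambda$ has no nonzero horizontal vector. Skorokhod's representation theorem and Proposition 5.1(b) now give the convergence in distribution.

For (15) we need uniform integrability. Proposition 5.1(a) applies along every sequence for which $k/N$ converges in $J$. By compactness, there is a constant $C$ such that for large $N$,

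$$
h\,\mathcal E_N(k)\le C/\lambda(\Lambda_N(k/N))\qquad\text{for all }k\in NJ. \tag{16}
$$

Suppose that $\lambda(\Lambda_N(k/N))<\varepsilon\le1$. Then there are integers $1\le n<\varepsilon M^{1/4}$ and $0\le j\le n$ with $|j-nk/N|<\varepsilon M^{-1/4}$. Each such pair confines $k$ to an interval of length $2\varepsilon NM^{-1/4}/n\ge1$. The number of possible $k$ is thus at most

$$
\sum_{1\le n<\varepsilon M^{1/4}}(n+1)\,\frac{4\varepsilon NM^{-1/4}}n\le8\varepsilon^2N.
$$

So $P(\lambda<\varepsilon)=O(\varepsilon^2)$, uniformly for large $N$, and the right-hand side of (16) is uniformly integrable. The means converge, and Lemma 5.1 identifies their limit as (15). $\square$
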